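# What Forecasts Are Worth in Multi-agent Learning: A Squaring Law and a Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in a changing game can often forecast their own payoffs. The prediction-aware framework turns such forecasts into fast rates when finitely many states recur. We allow infinitely many states and arbitrary changes of the game, and determine the optimal regret class by class, up to logarithmic factors, for fixed numbers of agents and actions. Before each round, every agent sees a context and a forecast of its own cost table with root mean square error $\delta$. Afterwards it sees its true table and the others' mixed strategies. Dynamics are deterministic and computationally unrestricted.

For coarse correlated equilibria we prove a *squaring law*. If a class of at least two policies has optimal average regret $\varepsilon_T$ against an adversary, its optimal average regret in self-play is of order $\varepsilon_T(\varepsilon_T+\delta)$. Correlated equilibria behave differently. When swaps may be conditioned on a family of events that includes the sure event, the optimal total regret under exact forecasts is polylogarithmic, of order $T^{1/4}$, or linear. The eluder and Littlestone dimensions of the family decide which case occurs.

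## 1 Introduction.

Agents who learn together in a fixed game can do much better than the $\sqrt T$ regret that an adversary would force. Their external regret was reduced to $T^{1/4}$ by Syrgkanis et al. (2015), to polylogarithmic by Daskalakis et al. (2021), and recently to a constant (Liu et al., 2026; Abbadi et al., 2026; Ha and Luo, 2026). Swap regret can be made logarithmic (Anagnostides et al., 2022).

Capitaine et al. (2025) asked how much of this acceleration survives when payoffs depend on a state of nature that the agents forecast. With $m$ states and at most $L$ mispredictions per agent, they obtain contextual external and swap regrets of order $(L+m)^{3/4}T^{1/4}$. Their algorithm keeps one learner per state, and they leave infinite state sets open.

Without recurring states, optimistic algorithms lose their main tool, because there is no previous visit from which to guess what the opponents will play. Even an exact forecast of its own payoffs does not tell an agent its cost vector, since the others react to forecasts that it cannot see. We study the following question.

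> When the game may be new in every round, which benchmarks do forecasts make easier to learn, and by how much?

**Contributions.** We answer it for agents who forecast their own costs and observe past mixed strategies. The optimal rates below are for known contexts and deterministic dynamics, and are stated up to logarithms.

- **Coarse correlated equilibrium** (Theorem 1). For any class of at least two policies, the optimal average regret is $\varepsilon_T(\varepsilon_T+\delta)$, where $\varepsilon_T$ is the adversarial rate and $\delta$ is the forecast error. Exact forecasts square the rate, and accuracy beyond $\delta=\varepsilon_T$ brings no further gain.
- **Correlated equilibrium** (Theorem 2). Under exact forecasts, the optimal swap regret is polylogarithmic, $T^{1/4}$ or $T$. The two equilibrium notions, which both admit polylogarithmic regret in a fixed game, are therefore polynomially separated here. The exponent $1/4$, which can be removed in fixed games, is optimal for many infinite families.
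- **One reduction for both** (Proposition 2). Each agent runs a learner whose state can be recovered from its past play. The others can then anticipate it at a context that nobody has seen. A second, private learner corrects the remaining errors. The reduction also covers mispredicted contexts, social welfare and adversarial opponents.

**Additional related works.** Sessa et al. (2020) introduced contextual games and analysed them at adversarial rates. Xia et al. (2026) also keep one learner per predicted context. Zhang et al. (2022) and Anagnostides et al. (2023) bound regret by the variation of the game. Tsuchiya et al. (2025) treat corrupted play and corrupted utilities around a fixed game. Our dependence on mispredictions has the same form as their dependence on corruption: linear in an agent's own, and square root in the others'.

Several ingredients come from earlier work. Responding to an anticipated cost is the principle of mirror-prox (Nemirovski, 2004) and of clairvoyant updates (Piliouras et al., 2022). Slowing down an agent whose regret is negative is the idea of cautious optimism (Soleymani et al., 2025). Correcting a forecast by a fixed point is a form of forecast hedging (Foster and Hart, 2021). Our swap rule builds on Blum and Mansour (2007) and on the polynomial weights of Cesa-Bianchi et al. (2007), and it uses the Markov chain tree theorem as Chen and Peng (2020) do. The single-agent estimates adapt the theory of sequential complexities (Rakhlin et al., 2012, 2015; Rakhlin and Sridharan, 2014, 2017).

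**Organization.** Section 2 defines the model. Section 3 gives the algorithm and the main theorems, and Section 4 gives the lower bounds. Proofs are in the appendices.

**Example 1.** Let contexts lie in $\mathbb R^n$ with $n\ge2$, and let forecasts be exact. Suppose that an agent may condition a swap on the sure event, or on any event of one of the following forms, with $\theta\in\mathbb R^n$.

| Events | Optimal swap regret |
|---|---|
| $\{x:\langle\theta,x\rangle\ne0\}$ | at most polylogarithmic |
| $\{x:\langle\theta,x\rangle=0\}$ | $T^{1/4}$, up to logarithms |
| $\{x:\langle\theta,x\rangle\ge0\}$ | linear |

## 2 Model.

**Notation.** There are $J\ge2$ agents, $K\ge2$ actions per agent and $T\ge2$ rounds. The simplex is $\Delta_K$. Cost tables $c:[K]^J\to[-1,1]$ are extended multilinearly to mixed strategies. Let $\|\cdot\|_*$ be the $\ell_q$ norm with $q=\max\{2,\log_2K\}$, and let $\|\cdot\|$ be its dual. Then
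$$\|g\|_\infty\le\|g\|_*\le2\|g\|_\infty,\qquad \|s\|\le\|s\|_1\le2\|s\|.$$
The gradient $\psi$ of $\frac12\|\cdot\|^2$ is continuous, and $\langle\psi(s),s\rangle=\|s\|^2=\|\psi(s)\|_*^2$. We write $\sigma_1,\sigma_2,\dots$ for independent uniform signs. A sequence is *predictable* if its $t$-th term is a function of $\sigma_1,\dots,\sigma_{t-1}$. Unless stated otherwise, $O(\cdot)$ hides absolute constants.

**Setting.** The state at time $t$ is $Z_t=(X_t,c^1_t,\dots,c^J_t)$. It consists of a context in an arbitrary nonempty set $\mathcal X$ and one cost table per agent. The sequence of states is arbitrary. In round $t$:

1. Agent $j$ privately receives a forecast $(\hat X^j_t,\hat c^j_t)$ of the context and of its own table. It plays $w^j_t\in\Delta_K$.
2. It pays $\langle\ell^j_t,w^j_t\rangle$, where $\ell^j_t[a]=c^j_t(a,w^{-j}_t)$. It then observes $X_t$, $c^j_t$ and $w^{-j}_t$.

Each $w^j_t$ is a deterministic function of what agent $j$ has seen. No agent sees another's costs, so the dynamics are uncoupled in the sense of Hart and Mas-Colell (2003). Forecast quality is measured by
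$$E^j_T=\sum_{t\le T}\|\hat c^j_t-c^j_t\|_\infty^2,\qquad L^j_T=\#\{t\le T:\hat X^j_t\ne X_t\},\qquad L_T=\sum_jL^j_T.$$
If the context is a public covariate, such as a weather report, then $L_T=0$.

**Remark 1.** In Capitaine et al. (2025), the context is a vector that determines the costs through $c^j_t(a)=\langle\phi^j(a),X_t\rangle$. Their feedback is weaker than ours. Agent $j$ does not know $\phi^j$, and sees the matrix with columns $\phi^j(a,w^{-j}_t)$ in place of $w^{-j}_t$. Playing every pure profile once reveals $\phi^j$ and adds at most $2K^J$ to each regret. Our upper bounds then apply under their feedback if this matrix determines $w_t^{-j}$. We make no claim under their feedback otherwise.

**Regrets.** A *deviation* is a map $\varrho:\mathcal X\times\Delta_K\to\Delta_K$. The regret of agent $j$ against a class $\Lambda$ of deviations is
$$\sup_{\varrho\in\Lambda}\sum_{t\le T}\langle\ell^j_t,\,w^j_t-\varrho(X_t,w^j_t)\rangle .$$
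We use two kinds of classes, each known to all agents.

- Let $\Pi$ be a nonempty class of policies $\pi:\mathcal X\to\Delta_K$. The *external regret* $R^j_T$ uses the deviations $\varrho(x,w)=\pi(x)$.
- Let $\mathcal H$ be a family of subsets of $\mathcal X$ with $\mathcal X\in\mathcal H$. The *swap regret* $\bar R^j_T$ uses all maps $\rho:[K]\times\mathcal X\to[K]$ such that $\{x:\rho(a,x)=b\}\in\mathcal H\cup\{\emptyset\}$ whenever $a\ne b$. Here $\varrho(x,w)$ is the image of $w$ under $\rho(\cdot,x)$.

Let $\mathcal V_T(\Pi,\delta)$ be the infimum over dynamics of the worst-case value of $\max_jR^j_T$. The worst case is over all states and forecasts with $L_T=0$ and $\max_jE^j_T\le\delta^2T$. Define $\bar{\mathcal V}_T(\mathcal H,\delta)$ in the same way from $\bar R^j_T$.

**Equilibrium.** Let $\hat\nu_T(z)$ be the average of $w^1_t\otimes\dots\otimes w^J_t$ over the rounds with $Z_t=z$. By linearity, the time-averaged gain from applying a deviation to $\hat\nu_T$ is the regret against that deviation divided by $T$. Thus $\hat\nu_T$ is an $\epsilon$-contextual coarse correlated equilibrium relative to $\Pi$ exactly when $\max_jR^j_T\le\epsilon T$. It is an $\epsilon$-contextual correlated equilibrium relative to $\mathcal H$ exactly when $\max_j\bar R^j_T\le\epsilon T$.

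**Complexity measures.** Consider a single learner who sees $x_t$, plays in $\Delta_K$, and then sees an arbitrary cost vector in $[-1,1]^K$. Let $\varepsilon_T$ be its minimax regret against $\Pi$, divided by $T$. Our bounds use the offset complexity
$$D_T(\Pi)=\sup\ \mathbb E\sup_{\pi\in\Pi}\sum_{t\le T}\Big(\sigma_t\langle g_t,\pi(x_t)\rangle-\|g_t\|_\infty^2\Big),$$
where the outer supremum is over predictable $(x_t,g_t)\in\mathcal X\times\mathbb R^K$.

**Proposition 1.** *For every $\Pi$,*
$$T\varepsilon_T^2/16\le D_T(\Pi)\le1+5(1+4T\varepsilon_T^2)\lceil\log_2T\rceil .$$
*If $|\Pi|\ge2$, then $\varepsilon_T\ge c_\Pi T^{-1/2}$ for some $c_\Pi>0$ independent of $T$.*

The *Littlestone dimension* $d_L$ of $\mathcal H$ (Littlestone, 1988) is the supremum of those $n$ for which there are predictable $x_1,\dots,x_n$ with the following property: for every sign sequence, some $h\in\mathcal H$ satisfies $x_t\in h\iff\sigma_t=1$ for all $t\le n$.

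An *eluder sequence* consists of pairs $(x_i,h_i)\in\mathcal X\times\mathcal H$ such that $h_i$ contains $x_i$ and none of $x_1,\dots,x_{i-1}$. The supremum $d_E$ of their lengths is the *eluder dimension*, centred at the empty set (Russo and Van Roy, 2013; Li et al., 2022). Following the branch with all signs negative shows that $d_L\le d_E$.

## 3 Transparent learning.

**Algorithm.** We combine two deterministic single-agent procedures for a class $\Lambda$. The first is an ordinary adaptive learner.

**Definition 1.** A *$D$-offset learner* receives $x_t$, outputs a continuous map $u_t:\Delta_K\to\Delta_K$, and then receives $(w_t,g_t)\in\Delta_K\times\mathbb R^K$. On every run of at most $T$ rounds and for every $\varrho\in\Lambda$, it satisfies
$$\sum_t\langle g_t,u_t(w_t)-\varrho(x_t,w_t)\rangle\le D+4\sum_t\|g_t\|_\infty^2. \tag{1}$$

The second is shown a cost vector before it moves, but it must remain predictable to observers who never see that vector.

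**Definition 2.** A *transparent rule* receives $x_t$ and outputs a point $p_t\in\Delta_K$ and a continuous map $\Gamma_t:[-5,5]^K\times\Delta_K\to\Delta_K$. A pair $(m,w)$ is *admissible* if $\Gamma_t(m,w)=w$. The rule then receives an admissible pair $(m_t,w_t)$, and its new state may depend on this pair only through $w_t$.

The *surprise* of a run is $\Sigma=\sum_t\|w_t-p_t\|_1^2$. The rule has parameters $(A,\kappa,S)$ if, on every run of at most $T$ rounds and for every $\varrho\in\Lambda$,
$$\sum_t\langle m_t,w_t-\varrho(x_t,w_t)\rangle\le A-\kappa\Sigma\qquad\text{and}\qquad\Sigma\le S. \tag{2}$$

> **Algorithm 1** (agent $j$). Keep one copy of the transparent rule for each agent, including $j$. Keep also a private $D$-offset learner with $D\geq 1$, and set $\mu=1$. In round $t$:
>
> 1. Query these procedures at $\hat X^j_t$. This gives $p^k_t$ for each $k$, the map $\Gamma_t$ of copy $j$, and $u_t$. Set $b_t[a]=\hat c^j_t(a,p^{-j}_t)$.
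> 2. For $w\in\Delta_K$, put $v=w-u_t(w)$ and $\zeta_t(w)=\min\{\mu,4/\|v\|\}\,\psi(v)$.
> 3. Play a fixed point $w^j_t$ of $w\mapsto\Gamma_t(b_t+\zeta_t(w),w)$. Set $m_t=b_t+\zeta_t(w^j_t)$.
> 4. For each $k$, update copy $k$ if $w^k_t$ belongs to an admissible pair at the true context $X_t$. Otherwise that copy ignores the round.
> 5. If $\hat X^j_t=X_t$, give $\big(w^j_t,(\ell^j_t-m_t)/(16\mu)\big)$ to the private learner. When the sum of $\|\ell^j_t-b_t\|_*^2$ over the rounds given to it reaches $16\mu^2D$, double $\mu$ and restart both the learner and this sum.

The map $\zeta_t$ is continuous and $\|\zeta_t\|_*\le4$, so Brouwer's theorem gives the fixed point. Step 4 uses only public information, so all agents hold identical copies.

**Regret analysis.** The transparent rule learns on the vectors $m_t$ and never receives the true costs. The correction $\zeta_t$ prevents any deviation from gaining much on the difference.

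**Proposition 2.** *Suppose that agent $j$ runs Algorithm 1, and let $\Sigma^k$ be the surprise of copy $k$. The regret of agent $j$ against $\Lambda$ is at most*
$$A-\kappa\Sigma^j+96\big(D+\sqrt{DV^j}\big)+12L^j_T,$$
*for a number $V^j\le4T$. If all agents run Algorithm 1, then also*
$$V^j\le2E^j_T+2J\sum_k\Sigma^k+4L_T.$$

The other agents' payoff errors $E^k_T$ play no role, because (2) bounds their surprise whatever costs they expect.

**Coarse correlated equilibrium.** For policies, an offset learner can itself be turned into a transparent rule.

**Proposition 3.** *Let $D=\max\{1,D_T(\Pi)\}$. The class $\Pi$ has a $D$-offset learner and a transparent rule with parameters $(8JD,\ J/16,\ O(D\ln T))$.*

**Theorem 1** (Squaring law). *For any $\Pi$, if all agents run Algorithm 1 with these procedures, then*
$$R^j_T=O\Big(JD\sqrt{\ln T}+\sqrt{D(E^j_T+L_T)}+L^j_T\Big).$$
*Moreover, for $\delta\in[0,1]$ and $\bar\varepsilon_T=\varepsilon_T+T^{-1/2}$,*
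$$\frac{\varepsilon_T(\varepsilon_T+\delta)}{65}\ \le\ \frac{\mathcal V_T(\Pi,\delta)}T\ \le\ O\big(J\ln^{3/2}T\big)\,\bar\varepsilon_T(\bar\varepsilon_T+\delta).$$

By Proposition 1, $\bar\varepsilon_T$ and $\varepsilon_T$ have the same order whenever $|\Pi|\ge2$. The algorithm does not need to know the forecast errors.

For example, take two actions and 1-Lipschitz policies on $[0,1]^n$ with $n\ge3$. Here $\varepsilon_T$ is $T^{-1/n}$ up to logarithms (Rakhlin et al., 2015), so the optimal rate is $T^{-2/n}+\delta T^{-1/n}$. Any class with $\varepsilon_T=\tilde O(T^{-1/2})$ has polylogarithmic regret under exact forecasts, even if no context appears twice.

**Correlated equilibrium.** For $h\in\mathcal H$ and $a\ne b$, the *elementary deviation* $(h,a,b)$ replaces $a$ by $b$ when the context is in $h$. The swap regret is at most $K^2$ times the positive part of the regret against elementary deviations.

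**Proposition 4.** *Suppose $d_L<\infty$. Let $D=2\ln K+(d_L+1)\ln(T+1)$ and $0<\eta\le1/100$. The elementary deviations have a $D$-offset learner and a transparent rule with parameters $(D/\eta,\,0,\,S)$, where*
$$S=O\big(\min\{K^2\eta^2T,\ K^4d_ED\ln T\}\big).$$

**Theorem 2.** *Let $r_T=\min\{\sqrt{d_E},T^{1/4}\}$. If $d_L<\infty$ and all agents run Algorithm 1 with these procedures and a suitable $\eta$, then*
$$\bar R^j_T=O\Big(JK^4D\sqrt{\ln T}\;r_T+K^2\sqrt{D(E^j_T+L_T)}+K^2L^j_T\Big).$$
*Conversely, for every $\mathcal H$ containing $\mathcal X$ and every $\delta\in[0,1]$,*
$$\bar{\mathcal V}_T(\mathcal H,\delta)\ge\max\Big\{\frac{r_T}{35},\ \frac{\min\{d_L,T\}}{112},\ \delta\sqrt{T/2}\Big\}.$$

For finite $d_L$, the optimal swap regret is thus $r_T+\delta\sqrt T$, up to a factor polynomial in $J$, $K$, $d_L$ and $\ln T$.

**Corollary 1** (Trichotomy). *Fix $J$, $K$ and a family $\mathcal H$ containing $\mathcal X$. With constants depending on these, exactly one of the following holds.*

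1. *$d_E<\infty$, and $\bar{\mathcal V}_T(\mathcal H,0)=O(\ln^{3/2}T)$.*
2. *$d_L<d_E=\infty$, and $\bar{\mathcal V}_T(\mathcal H,0)$ lies between $T^{1/4}/35$ and $O(T^{1/4}\ln^{3/2}T)$.*
3. *$d_L=\infty$, and $\bar{\mathcal V}_T(\mathcal H,0)=\Theta(T)$.*

In Example 1, linear independence gives $d_E\le n+1$ in the first row and $d_L\le n$ in the second. Distinct lines through the origin of a plane give $d_E=\infty$ in the second row. The third family contains thresholds, so $d_L=\infty$.

**Social welfare.** Let $C_t=\sum_jc^j_t$. Let $C^\star_\Pi$ be the infimum of the average social cost over profiles of policies in $\Pi$. Following Roughgarden (2015), call the games *$(\alpha_1,\alpha_2)$-smooth*, with $\alpha_1>0$ and $\alpha_2<1$, if
$$\sum_jc^j_t(a^j_\star,a^{-j})\le\alpha_1C_t(a_\star)+\alpha_2C_t(a)\qquad\text{for all }t,\ a,\ a_\star .$$

**Corollary 2.** *The dynamics of Theorem 1 satisfy $\sum_jR^j_T\le B_T$, where*
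$$B_T=O\Big(J^2D+\sum_j\sqrt{D(E^j_T+L_T)}+L_T\Big).$$
*If the games are $(\alpha_1,\alpha_2)$-smooth, the average social cost is at most $(\alpha_1C^\star_\Pi+B_T/T)/(1-\alpha_2)$.*

**Robustness.** The bound $V^j\le4T$ in Proposition 2 holds whatever the others do. This gives the following guarantee with no change of parameters.

**Corollary 3.** *An agent running the algorithm of Theorem 1 has $R^j_T=O(JD+\sqrt{DT}+L^j_T)$ against arbitrary opponents.*

## 4 Lower bounds.

The lower bounds use two active agents, and all other costs are zero. Agent 1's costs depend on a sign that only agent 1 forecasts. If it reacts weakly to the sign, it has regret. If it reacts strongly, it creates noise in the cost vector of agent 2. Each agent's forecast of the context and of its own table is exact. The bounds hold even if all past states are disclosed to everyone.

**Proposition 5.** *For every $\Pi$ and all deterministic dynamics, the worst-case value of $R^1_T+R^2_T$ under exact forecasts is at least $D_T(\Pi)/2$.*

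For fixed $J$, exact forecasts and $D_T(\Pi)\ge1$, the bound on the sum of regrets in Corollary 2 is therefore optimal up to a constant factor.

**Proposition 6.** *Suppose that deterministic dynamics guarantee $\max_j\bar R^j_T\le R$ under exact forecasts. Then $R\ge r_T/35$ and $R\ge\min\{d_L,T\}/112$.*

The exponent $1/4$ arises as follows. Along an eluder sequence, each new context activates a deviation against which agent 1 has no accumulated advantage. To keep that regret below $R$, agent 1 must produce a constant amount of variance within about $R^2$ rounds. Nature can repeat this about $T/R^2$ times. Agent 2 then has regret of order $\sqrt T/R$, which must also be at most $R$.

## 5 Conclusion

Forecasts of an agent's own payoffs can replace the recurrence of states. They square the rate of convergence to coarse correlated equilibrium for every policy class. For correlated equilibrium, their value depends on how often nature can activate a new deviation.

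Our algorithms need exact observation of past mixed strategies, and we do not claim that they are efficient. The logarithmic factors and the dependence on $J$, $K$ and $d_L$ are not optimized. We leave open whether shared randomness hidden from nature can beat the lower bounds.

## Appendix A. Technical lemmas.

We use four known facts.

- **(F1)** $\mathbb E|\sigma_1+\dots+\sigma_n|\ge\sqrt{n/2}$ (Szarek, 1976).
- **(F2)** If $d_L<\infty$, there are at most $(T+1)^{d_L}$ *experts*, each mapping $(x_1,\dots,x_t)$ to a bit, with the following property. For all $x_1,\dots,x_T$ and $h\in\mathcal H$, some expert outputs $\mathbf 1\{x_t\in h\}$ at every $t$ (Ben-David et al., 2009).
- **(F3)** For a Markov chain on $[K]$ with positive transition rates, the stationary probability of $a$ is proportional to a sum over spanning trees directed towards $a$. Each tree contributes the product of its $K-1$ rates (Anantharam and Tsoucas, 1989).
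- **(F4)** Exponential weights with learning rate 1 over $N$ experts, with losses in $[-\gamma_t,\gamma_t]$ at time $t$, has regret at most $\ln N+\frac12\sum_t\gamma_t^2$. This is the standard analysis by Hoeffding's lemma (Cesa-Bianchi and Lugosi, 2006).

Write $g_x$ for the function $\pi\mapsto\langle g,\pi(x)\rangle$. For bounded $f:\Pi\to\mathbb R$, set $W_0(f)=\sup f$ and
$$W_n(f)=\sup_{x,g}\Big\{\mathbb E_\sigma W_{n-1}(f+\sigma g_x)-\|g\|_\infty^2\Big\}. \tag{3}$$
Unrolling the recursion gives $W_T(0)=D_T(\Pi)$. By induction, $W_n$ is finite, convex and monotone, and it commutes with adding constants. Taking $g=0$ shows that $W_n\ge W_{n-1}$. Since $|g_x|\le\|g\|_\infty$, a vector with $\|g\|_\infty>1$ does no better than $g=0$. We may therefore restrict (3) to $\|g\|_\infty\le1$.

**Lemma 1.** *The class $\Pi$ has a $D_T(\Pi)$-offset learner whose maps $u_t$ are constant.*

*Proof.* Fix $n$, $f$ and $x$, and put $F(g)=W_{n-1}(f-g_x)$. We claim that some $u\in\Delta_K$ satisfies
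$$\langle g,u\rangle+F(g)\le W_n(f)+4\|g\|_\infty^2\qquad\text{for all }g. \tag{4}$$
Since $\Delta_K$ is compact and convex, the minimax theorem reduces this to showing that
$$\min_a\bar g[a]+\mathbb EF(g)\le W_n(f)+4\,\mathbb E\|g\|_\infty^2$$
for every finitely supported random $g$ with mean $\bar g$.

Let $g'$ be an independent copy of $g$. Using $\bar g_x\ge\min_a\bar g[a]$, then convexity, and then (3) with the symmetry of $g-g'$, we obtain
$$\min_a\bar g[a]+\mathbb EF(g)\le\mathbb EF(g-\bar g)\le\mathbb EF(g-g')\le W_n(f)+\mathbb E\|g-g'\|_\infty^2 .$$
The last term is at most $4\,\mathbb E\|g\|_\infty^2$, which proves the claim.

At time $t$, use (4) with $n=T-t+1$ and $f(\pi)=-\sum_{s<t}\langle g_s,\pi(x_s)\rangle$. The inequalities telescope, and $W_n\ge W_0$ gives (1). ∎

**Lemma 2.** *Let $(x_t,h_t,\omega_t)$ be a finite sequence with $x_t\in h_t\in\mathcal H$ and $\omega_t\ge0$. Suppose that $B>0$ and $\sum_{s\le t}\omega_s\mathbf 1\{x_s\in h_t\}\le B$ for every $t$. Then $\sum_t\omega_t\le4Bd_E$.*

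*Proof.* Select each $t$ independently with probability $\omega_t/(2B)\le1/2$. Call $t$ good if it is selected and no selected $s<t$ has $x_s\in h_t$. By independence and a union bound, $t$ is good with probability at least $\omega_t/(4B)$. The good indices form an eluder sequence, so there are at most $d_E$ of them. ∎

## Appendix B. Proofs.

### Proof of Proposition 1.

Give the learner of Lemma 1 the vectors $\alpha\ell_t$, where $\ell_t\in[-1,1]^K$ and $\alpha>0$. Its regret is at most $D_T(\Pi)/\alpha+4\alpha T$. Optimizing over $\alpha$ gives $T\varepsilon_T\le4\sqrt{TD_T(\Pi)}$, which is the first inequality.

Let $\mathrm{Rad}_n$ be the supremum of $\mathbb E\sup_\pi\sum_{t\le n}\sigma_t\langle g_t,\pi(x_t)\rangle$ over predictable sequences with $\|g_t\|_\infty\le1$. Against the costs $-\sigma_tg_t$, every learner has mean cost zero. Hence $\mathrm{Rad}_T\le T\varepsilon_T$.

For $n\le T$, let $k=\lfloor T/n\rfloor\ge T/(2n)$. Repeat each term of a predictable sequence of length $n$ for $k$ rounds. Branch on the sign of the block sum, breaking ties by the first sign of the block. These signs are uniform and independent of the absolute block sums. Jensen's inequality and (F1) give
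$$\mathrm{Rad}_T\ge\sqrt{k/2}\;\mathrm{Rad}_n .$$
The case $n=1$ proves the last claim, since $\mathrm{Rad}_1>0$ when $|\Pi|\ge2$. In general, with $H=1+4T\varepsilon_T^2$, we get $\mathrm{Rad}_n\le\sqrt{nH}$.

The bound $\sqrt{nH}$ also holds for a predictable sequence of length at most $T$ that has at most $n$ nonzero terms. Indeed, draw the signs of the zero and nonzero terms from two independent streams, and condition on the first stream.

Now take a sequence in the definition of $D_T(\Pi)$, with $\|g_t\|_\infty\le1$. We bound the supremum over $\pi$ by a sum of suprema over groups of rounds. For $\alpha=2^{-i}$ with $0\le i<\lceil\log_2T\rceil$, cut the rounds with $\alpha/2<\|g_t\|_\infty\le\alpha$ into consecutive blocks of size $n=\lceil16H/\alpha^2\rceil$. Membership in a block is predictable.

Given the past at the start of a block, its linear term has expected supremum at most $\alpha\sqrt{nH}\le\alpha^2n/4$. Every completed block carries a quadratic penalty of at least $\alpha^2n/4$. At most one started block is incomplete, so this scale contributes at most $\alpha^2n/4\le5H$. The rounds outside all scales have $\|g_t\|_\infty\le1/T$ and contribute at most 1. ∎

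### Proof of Proposition 2.

Drop the superscript $j$ on $\ell_t$ and $w_t$. Fix $\varrho\in\Lambda$ and write $\varrho_t=\varrho(X_t,w_t)$. Let $G$ be the set of rounds with $\hat X^j_t=X_t$. For $t\in G$, put
$$\xi_t=\ell_t-b_t,\qquad \zeta_t=\zeta_t(w_t),\qquad v_t=w_t-u_t(w_t).$$
Then $\ell_t-m_t=\xi_t-\zeta_t$ and $\|\xi_t\|_*\le4$. Define $V^j=\sum_{t\in G}\|\xi_t\|_\infty^2\le4T$.

*The private learner.* Consider a phase in which $\mu$ is constant. Either $\|v_t\|=\|\zeta_t\|_*/\mu$, or else $\|v_t\|\ge\|\zeta_t\|_*/\mu$ and $\|\zeta_t\|_*=4\ge\|\xi_t\|_*$. In both cases,
$$\langle\xi_t-\zeta_t,v_t\rangle\le(\|\xi_t\|_*-\|\zeta_t\|_*)\|v_t\|\le\frac{(\|\xi_t\|_*-\|\zeta_t\|_*)\|\zeta_t\|_*}{\mu}\le\frac{\|\xi_t\|_*^2-\|\zeta_t\|_*^2}{2\mu}.$$
Multiplying (1) by $16\mu$ gives
$$\sum_t\langle\xi_t-\zeta_t,u_t(w_t)-\varrho_t\rangle\le16\mu D+\sum_t\frac{\|\xi_t\|_*^2+\|\zeta_t\|_*^2}{2\mu}.$$
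Adding the two bounds cancels the terms in $\zeta_t$. Within the phase, $\sum_t\|\xi_t\|_*^2\le16\mu^2D+16\le32\mu^2D$. The phase therefore satisfies
$$\sum_t\langle\ell_t-m_t,w_t-\varrho_t\rangle\le16\mu D+\frac1\mu\sum_t\|\xi_t\|_*^2\le48\mu D.$$
Let $\bar\mu$ be the final value of $\mu$. If $\bar\mu>1$, the phase with $\bar\mu/2$ was completed, so $4\bar\mu^2D\le4V^j$. Summing over phases gives
$$\sum_{t\in G}\langle\ell_t-m_t,w_t-\varrho_t\rangle\le96\bar\mu D\le96\big(D+\sqrt{DV^j}\big). \tag{5}$$

*The transparent rule.* Copy $j$ accepts every round of $G$, with the admissible pair $(m_t,w_t)$. For each other accepted round, choose any admissible pair containing $w_t$. This choice does not affect the state. Apply (2) to the accepted rounds, and remove the at most $L^j_T$ rounds outside $G$. Each removed term is at least $-10$, so
$$\sum_{t\in G}\langle m_t,w_t-\varrho_t\rangle\le A-\kappa\Sigma^j+10L^j_T .$$
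The true regret outside $G$ is at most $2L^j_T$. Adding (5) proves the regret bound.

*Self-play.* If nobody mispredicts $X_t$, then all copies are queried at $X_t$ and all accept the round. By multilinearity,
$$\|\xi_t\|_\infty\le\|c^j_t-\hat c^j_t\|_\infty+\sum_{k\ne j}\|w^k_t-p^k_t\|_1 .$$
Square this, apply the Cauchy–Schwarz inequality, and sum over such rounds. At most $L_T$ other rounds remain, and each adds at most 4 to $V^j$. ∎

### Proof of Proposition 3.

Lemma 1 gives the offset learner. The transparent rule runs its own instance of that learner, with a parameter $\lambda$ that starts at $J$. Let $p_t$ be the learner's output, and define
$$\Gamma_t(m,\cdot)=\arg\min_{w\in\Delta_K}\Big\{\langle m,w\rangle+\frac\lambda2\|w-p_t\|^2\Big\}.$$
The minimizer is unique by strict convexity, and hence continuous in $m$. After the round, put $s_t=w_t-p_t$ and give the learner $g_t=-\psi(s_t)/8$. When the sum $M$ of $\|s_t\|^2$ over the current epoch reaches $96D$, start a new epoch with a fresh learner and with $\lambda$ doubled. These updates do not involve $m_t$, so the rule is transparent.

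For any $y\in\Delta_K$, optimality of $w_t$ gives
$$\langle m_t,w_t-y\rangle\le\lambda\langle\psi(s_t),y-w_t\rangle=8\lambda\langle g_t,p_t-y\rangle-\lambda\|s_t\|^2. \tag{6}$$
Take $y=\pi(x_t)$ and apply (1). The regret of an epoch is at most
$$\lambda(8D-M/2)=\lambda(8D-M/4)-\lambda M/4 .$$
For a completed epoch, the first term on the right is at most $-16\lambda D$. For the last epoch it is at most $8\lambda D$, and the preceding epoch cancels this if there is one. These terms thus sum to at most $8JD$. The remaining terms sum to at most $-\frac J4\sum_t\|s_t\|^2\le-\frac J{16}\Sigma$.

Taking $y=p_t$ in (6) gives $\|s_t\|\le\|m_t\|_*/\lambda\le10/\lambda$. An epoch can be completed only if $100T/\lambda^2\ge96$, so there are $O(\ln T)$ epochs. Each has $M\le96D+4$. Hence $\Sigma=O(D\ln T)$. ∎

### Proof of Proposition 4.

Run the experts of (F2) on the contexts of the run. An expert is *awake* at time $t$ if it outputs 1 and its outputs at times $1,\dots,t$ agree with some $h\in\mathcal H$. Since $\mathcal X\in\mathcal H$, some expert is awake at each time.

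An *index* $i$ consists of an expert and a pair $a\ne b$. There are $N\le K^2(T+1)^{d_L}$ indices. Let $y_{t,i}\in\{0,1\}$ indicate that the expert is awake. Index $i$ replaces $a$ by $b$ when $y_{t,i}=1$. By (F2), each elementary deviation agrees with some index throughout the run.

*The offset learner.* Run exponential weights over the indices. The loss of an index is the inner product of $g_t$ with its modification of $w_t$. Let $u_t(w)$ be the weighted average of the modifications of $w$. Then (F4) gives (1).

*The rule.* Each index has a weight $q_i$, initially 1, and a level $k$, initially 0. Its step size is $\eta_i=2^{-k}\eta$. Omit the time subscript, and for an index with pair $(a,b)$ put
$$\theta_i(f,w)=\eta_i\,y_i\,w[a]\,(f[a]-f[b]),\qquad f\in\mathbb R^K .$$
For $m\in[-5,5]^K$ we have $|\theta_i(m,w)|\le10\eta\le1/10$. Let $\Gamma(m,w)$ be the stationary distribution of the chain with rates
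$$Q_{ab}(m,w)=\sum_{i\text{ with pair }(a,b)}q_i\eta_iy_i\big(1+2\theta_i(m,w)\big).$$
All rates are positive, so $\Gamma$ is continuous by (F3). Let $p=\Gamma(0,w)$, which does not depend on $w$.

After an admissible pair $(m,w)$, write $\theta_i=\theta_i(m,w)$ and multiply $q_i$ by $1+\theta_i+2\theta_i^2$. When the sum of $\theta_i^2$ over the current level of $i$ reaches $3D$, raise its level by one and reset $q_i$ to 1.

*Transparency.* If $(m,w)$ is admissible, stationarity gives, for every $f$,
$$\sum_iq_i\big(1+2\theta_i(m,w)\big)\theta_i(f,w)=\sum_{a\ne b}w[a]\,Q_{ab}(m,w)\,(f[a]-f[b])=0. \tag{7}$$
Suppose that $(m',w)$ is also admissible. Subtract the two identities, with $f=m-m'$. By linearity of $\theta_i$ in its first argument,
$$\sum_iq_i\big(\theta_i(m,w)-\theta_i(m',w)\big)^2=0 .$$
So $w$ determines every $\theta_i$, and with it the new state.

*Regret.* Taking $f=m$ in (7) shows that the multiplicative update preserves $\sum_iq_i$. Each reset adds at most 1 to this sum, so every weight stays at most $N(T+1)\le e^D$. For $|\theta|\le1/10$ we have $\ln(1+\theta+2\theta^2)\ge\theta+\theta^2$. Over any one level of index $i$, it follows that
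$$\sum_t\theta_{t,i}\le D-\sum_t\theta_{t,i}^2 .$$
The regret against $i$ in a round is $\theta_{t,i}/\eta_i$. A completed level $k$ thus contributes at most $-2^{k+1}D/\eta$, and level $k+1$ contributes at most $2^{k+1}D/\eta$. Level 0 contributes at most $D/\eta$. The total is at most $D/\eta$.

*Surprise.* Let $\bar\theta_t=\max_i|\theta_{t,i}|$. The rates defining $w_t$ are those defining $p_t$, multiplied by factors in $[1-2\bar\theta_t,1+2\bar\theta_t]$. By (F3),
$$\frac{w_t[a]}{p_t[a]}\ge\Big(\frac{1-2\bar\theta_t}{1+2\bar\theta_t}\Big)^{K-1}\ge1-4K\bar\theta_t .$$
Hence $\|w_t-p_t\|_1\le8K\bar\theta_t$. Since $\bar\theta_t\le10\eta$, this gives the first bound on $\Sigma$.

For the second bound, choose a maximizing index in each round with $\bar\theta_t>0$. Group these rounds by the pair $(a,b)$ and the current level $k$ of that index. Level $k$ can be completed only if $100\cdot4^{-k}\eta^2T\ge3$, so there are $O(K^2\ln T)$ groups. Fix a group, and put
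$$\omega_s=\big(2^{-k}\eta\,w_s[a](m_s[a]-m_s[b])\big)^2 .$$
For $t$ in the group we have $\omega_t=\bar\theta_t^2$, and the chosen index $i$ is awake. So some $h_t\in\mathcal H$ contains $x_t$ and satisfies $y_{s,i}=\mathbf 1\{x_s\in h_t\}$ for all $s\le t$.

If $i$ was at level $l\le k$ at time $s$, then $\omega_s\mathbf 1\{x_s\in h_t\}=4^{l-k}\theta_{s,i}^2$. Each level has $\sum_s\theta_{s,i}^2\le3D+1/100$. Therefore
$$\sum_{s\le t}\omega_s\mathbf 1\{x_s\in h_t\}\le\tfrac43\big(3D+\tfrac1{100}\big)\le5D .$$
By Lemma 2, the sum of $\bar\theta_t^2$ over the group is at most $20Dd_E$. Summing over groups gives $\Sigma=O(K^4d_ED\ln T)$. ∎

### Proof of Proposition 5.

Fix $\epsilon>0$. The dynamics are deterministic, so nature can construct the sequence by simulating them. With $n$ rounds left, define the following quantities, where the sums are over past rounds:
$$f(\pi)=-2\sum_s\langle\ell^1_s+\ell^2_s,\pi(X_s)\rangle,\qquad \Psi=W_n(f)+2\sum_s\big(\langle\ell^1_s,w^1_s\rangle+\langle\ell^2_s,w^2_s\rangle\big).$$
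Initially $\Psi=D_T(\Pi)$. At the end, $\Psi\le2(R^1_T+R^2_T)$. It suffices to construct a round in which $\Psi$ falls by at most $\epsilon+\sqrt\epsilon$.

Choose $(x,g)$ within $\epsilon$ of the supremum in (3), with $\gamma=\|g\|_\infty\le1$, and use the context $x$. If $g=0$, zero costs suffice. Otherwise give agent 1 the table $-\frac12\sigma g[a^1]$, for a sign $\sigma$ to be chosen. Let $w(\sigma)$ be its response, and put
$$\bar w=\tfrac12\big(w(1)+w(-1)\big),\qquad \beta=\tfrac12\langle g,w(1)-w(-1)\rangle\in[-\gamma,\gamma].$$
If $\beta\le0$, give agent 2 the zero table. If $\beta>0$, give it
$$c^2(a)=-\frac{g[a^2]\,\big(g[a^1]-\langle g,\bar w\rangle\big)}{2\gamma^2}\in[-1,1].$$
This table does not depend on $\sigma$, so neither does the move of agent 2.

We have $-2(\ell^1+\ell^2)=\sigma\theta g$ with $\theta=1+\beta^+/\gamma^2$. Averaged over $\sigma$, twice the cost of agent 1 is $-\beta$, and the cost of agent 2 is zero. With $\varphi(u)=\mathbb E_\sigma W_{n-1}(f+\sigma ug_x)$, the average change in $\Psi$ is therefore
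$$\varphi(\theta)-W_n(f)-\beta .$$

The function $\varphi$ is even and convex. It satisfies $\varphi(0)\le W_n(f)$ and $\varphi(1)\ge W_n(f)+\gamma^2-\epsilon$. Hence $\varphi(1)-\varphi(0)\ge(\gamma^2-\epsilon)^+$, and
$$\varphi(\theta)\ge\varphi(1)+(\theta-1)\big(\varphi(1)-\varphi(0)\big)\ge W_n(f)-\epsilon+\beta^+-\gamma\min\{1,\epsilon/\gamma^2\}.$$
Since $\gamma\min\{1,\epsilon/\gamma^2\}\le\sqrt\epsilon$, one of the two signs has the required effect. Let $\epsilon\to0$. ∎

### Proof of Proposition 6.

Nature may switch to zero costs at any time, so the guarantee $R$ holds on every prefix of every sequence.

Put $\chi(1)=1$ and $\chi(a)=-1$ for $a\ge2$. Let $y_t$ and $y'_t$ be the means of $\chi$ under $w^1_t$ and $w^2_t$. For every $h\in\mathcal H$, the deviations "on $h$, play action 1" and "on $h$, play action 2" are allowed. We call them moving to $+1$ and moving to $-1$ on $h$.

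Agent 1 receives the table $-\sigma_t\chi(a^1)$. Write its response as $y_t=\bar y_t+\sigma_t\beta_t$, where $\bar y_t,\beta_t\in[-1,1]$ do not depend on $\sigma_t$. Unless stated otherwise, agent 2 receives
$$c^2_t(a)=-\tfrac12\chi(a^2)\big(\chi(a^1)-\bar y_t\big). \tag{8}$$
Its cost is then $-\frac12\sigma_t\beta_ty'_t$, and $y'_t$ does not depend on $\sigma_t$.

*The eluder bound.* Take independent uniform signs, and let $M_t=\sum_{s\le t}\sigma_s\beta_s$. The cumulative cost of agent 2 is a martingale. Its two deviations on $\mathcal X$ therefore give
$$\mathbb E|M_\tau|\le2R\qquad\text{for every stopping time }\tau\le T. \tag{9}$$
After one round, (9) gives $|\beta_1|\le2R$, and the regret of agent 1 gives $1-\beta_1\le R$. So $R\ge1/3$.

Let $n=\lceil32R^2\rceil\le41R^2$ and $k=\min\{d_E,\lfloor T/n\rfloor\}$. Take an eluder sequence $(x_i,h_i)_{i\le k}$, and use the context $x_i$ throughout the $i$-th block $I_i$ of $n$ rounds. Let $\tau$ be the first time at which $|M_t|\ge16R$, or $kn$ if there is none. Then $|M_\tau|\le16R+1\le19R$, and (9) yields
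$$\mathbb P(\tau<kn)\le\tfrac18,\qquad \mathbb E\sum_{t\le\tau}\beta_t^2=\mathbb EM_\tau^2\le38R^2. \tag{10}$$

Apply the guarantee of agent 1 at time $\min\{\tau,in\}$ to its two deviations on $h_i$. This event contains $x_i$ and misses all earlier blocks. Taking expectations gives
$$\mathbb E\Big|\sum_{t\in I_i,\,t\le\tau}\sigma_t\Big|-\mathbb E\sum_{t\in I_i,\,t\le\tau}\beta_t\le R .$$
The stopped sum of signs equals the full block sum when $\tau=kn$. By (F1), (10) and the Cauchy–Schwarz inequality, the first expectation is at least $\sqrt{n/2}-\sqrt{n/8}=\sqrt{n/8}$. As $R\le\sqrt{n/32}$, the second expectation is at least $\sqrt{n/32}$. Another use of Cauchy–Schwarz gives
$$\mathbb E\sum_{t\in I_i,\,t\le\tau}\beta_t^2\ge\frac1{32}.$$
Summing over $i$ and using (10), we find $k\le1216R^2$. If $k=d_E$, then $R\ge\sqrt{d_E}/35$. Otherwise $T<(k+1)n\le1225\cdot41\,R^4<(15R)^4$. In both cases $R\ge r_T/35$.

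*The Littlestone bound.* Let $n=\min\{d_L,T\}$, and choose the contexts from a predictable sequence witnessing $d_L\ge n$. Nature now chooses the signs as follows.

- If some sign gives $\sigma_ty_t\le1/2$, choose it and give agent 2 the zero table.
- Otherwise $\beta_t>1/2$. Use (8), and choose the sign so that $\sigma_ty'_t\le0$.

In each round, the two agents' gains from moving to $\sigma_t$ sum to at least $1/4$. Their gains from moving to $-\sigma_t$ sum to at least $-3$.

Let $n_+$ and $n_-$ count the positive and negative signs. Some $h\in\mathcal H$ contains $X_t$ exactly when $\sigma_t=1$. Moving to $+1$ on $h$ gives $n_+/4\le2R$. Moving to $-1$ on $\mathcal X$ gives $n_-/4-3n_+\le2R$. Hence $n\le8R+104R=112R$. ∎

### Proof of Theorem 1.

By Propositions 2 and 3, $V^j=O(E^j_T+L_T+J^2D\ln T)$, which gives the regret bound. Proposition 1 gives $D=O(T\bar\varepsilon_T^{\,2}\ln T)$, and the upper bound on $\mathcal V_T$ follows.

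Propositions 5 and 1 give $\mathcal V_T\ge D_T(\Pi)/4\ge T\varepsilon_T^2/64$. Next, give agent 1 the tables $\delta\ell_t[a^1]$, with arbitrary $\ell_t\in[-1,1]^K$. Set all other tables and all forecast tables to zero. Then $E^1_T\le\delta^2T$, and agent 1 faces the adversarial problem scaled by $\delta$. So $\mathcal V_T\ge\delta T\varepsilon_T$. Finally, $\max\{a/64,b\}\ge(a+b)/65$ for $a,b\geq0$. ∎

### Proof of Theorem 2 and Corollary 1.

By Propositions 2 and 4, the regret against elementary deviations is
$$O\Big(D/\eta+J\sqrt{DS}+\sqrt{D(E^j_T+L_T)}+L^j_T\Big).$$
If $d_E\le\sqrt T$, take $\eta=1/100$. The first two terms are then $O(JK^2D\sqrt{d_E\ln T})$. Otherwise take $\eta=T^{-1/4}/100$, and they are $O(JKDT^{1/4})$. Multiplying by $K^2$ bounds the swap regret.

Proposition 6 gives the first two lower bounds. For the third, give agent 1 the tables $-\delta\sigma_t\chi(a^1)$ and zero forecast tables. Its mean cost is zero, so (F1) bounds its mean regret below by $\delta\sqrt{T/2}$. Corollary 1 follows, using $d_L\le d_E$ and $\bar R^j_T\le2T$. ∎

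### Proof of Corollary 2.

Let $\Sigma=\sum_k\Sigma^k$, and sum Proposition 2 over the agents. The terms containing $\Sigma$ are at most
$$-\frac J{16}\Sigma+96J\sqrt{2JD\Sigma}=O(J^2D),$$
uniformly in $\Sigma\ge0$. The other terms give the stated bound $B_T$.

Fix $\pi^1,\dots,\pi^J\in\Pi$. Average the smoothness inequality over independent $a\sim\bigotimes_jw^j_t$ and $a_\star\sim\bigotimes_j\pi^j(X_t)$. Together with the definition of regret, this gives
$$\sum_tC_t(w_t)\le B_T+\alpha_1\sum_tC_t\big(\pi^1(X_t),\dots,\pi^J(X_t)\big)+\alpha_2\sum_tC_t(w_t).$$
Rearrange and take the infimum over the policies. ∎
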